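# A square-root law for cross-validation with frozen hyperparameters in Bayesian hierarchical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-cluster-out cross-validation is much cheaper if the hyperparameters are taken from the full-data posterior instead of being refitted in each of the $J$ folds. The held-out data then influence their own predictions. We determine how large the resulting error can be when the prior and the dependence among latent effects are unrestricted, and predictions given the hyperparameters are exact.

Suppose that the cluster likelihood ratios are bounded. If the data follow the model and carry at most $I\ge1$ nats of information about the hyperparameters, the worst-case error of freezing a posterior draw, or of averaging over draws, has exact order $x\sqrt{\log(e/x)}$, where $x=\min(1,I/\sqrt J)$. If the clusters are instead independent, their law is within Kullback–Leibler divergence $D$ of the model's marginal law, and the hyperparameter takes $M$ values, the exact order is $\min(1,\log M\sqrt{D/J})$ for $D$ between a constant and $J$. Freezing the posterior mode is far less safe. Under the model it is accurate when $M=o(\sqrt J)$, but it can fail completely when $M$ is of order $\sqrt J$. For data that follow the model, a moment version of the upper bound covers generalized linear mixed models with unbounded linear predictors.

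## 1. Introduction

Manual cross-validation (MCV) of a Bayesian hierarchical model requires one posterior computation per fold. Much of this cost comes from the hyperparameters, since prediction given their values is often easy. Zhang, Daniels, Li and Bao (2020) proposed AXE, which freezes the variance parameters at their full-data posterior means and cross-validates the rest of the model. They state an error of order $n_j/N$ for a fold containing $n_j$ of the $N$ observations, in Gaussian linear models whose covariates are constant within clusters. They also apply the method successfully to non-Gaussian responses with dependent random effects, which their theorem does not cover.

This raises a general question: **how much of a hierarchical model can be frozen before cross-validation stops being valid?** If the clusters are independent given the frozen quantities, the answer is classical. The information about those quantities is shared among $J$ folds, so $o(J)$ nats can be frozen. Dependence destroys this argument. If the frozen quantity is the product of $J$ fair signs that are observed exactly, then one bit reveals every held-out response.

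We show that response noise alone rules out this collapse. We assume no Gaussianity, log-concavity, mixing or identifiability, and we do not require the posterior to contract. With bounded cluster likelihood ratios, the results are as follows.

1. If the data follow the model, a posterior draw carrying $o(\sqrt J)$ nats can always be frozen. We obtain the worst-case error up to constants, and the threshold $\sqrt J$ cannot be improved.
2. If the clusters are independent and their law is at divergence $D$ from the model's marginal law, the threshold for the logarithm of the number of hyperparameter values becomes $\sqrt{J/(1+D)}$. This is also sharp. When $D$ is of order $J$, one frozen bit can cause an error that does not vanish.
3. For the posterior mode, under the model, the threshold is $\sqrt J$ *values*, or about $\frac12\log J$ nats. Sampling therefore tolerates exponentially many more candidates than maximizing does.

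Section 2 gives the upper bounds, including a version for generalized linear mixed models (GLMMs). Section 3 compares them with earlier work. Section 4 gives matching lower bounds, and Section 5 discusses their scope. The proofs are in the appendices.

## 2. Cross-validation estimates with frozen hyperparameters

Let $Y=(Y_1,\dots,Y_J)$, where $Y_j$ contains all responses of cluster $j$, and let $Y_{-j}$ be the training data for fold $j$. A parameter $\omega$ has an arbitrary prior $\Pi$. Given $\omega$, the clusters are independent, and $Y_j$ has a strictly positive density $f_j(\cdot\mid\omega)$ with respect to a probability measure $\nu_j$. All spaces are standard Borel.

The parameter $\omega$ collects everything that the clusters share, such as fixed effects, variance components, spatial fields, crossed effects and latent partitions. Effects that are independent across clusters may be integrated into $f_j$. The *hyperparameter* $\psi$ is any measurable function of $\omega$.

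We write $Q$ for the joint law of $(\omega,Y)$, $Q_Y$ for the marginal law of $Y$, and $q$ for densities under the model. The prior of $\psi$ is $\pi$, and its posteriors given $Y$ and $Y_{-j}$ are $\pi_Y$ and $\pi_{-j}$. Logarithms are natural.

### 2.1 Frozen estimates and leakage

Fix functions $\varphi_j$ with $|\varphi_j|\le1$, such as a response proportion or the indicator of an event. Put $m_j(\psi)=E_Q\{\varphi_j(Y_j)\mid Y_{-j},\psi\}$. We compare

$$
\hat Y_j^{\rm MCV}=\int m_j\,d\pi_{-j},\qquad
\hat Y_j^{\rm DRAW}=m_j(\tilde\psi),\qquad
\hat Y_j^{\rm AVG}=\int m_j\,d\pi_Y ,
$$

where a single draw $\tilde\psi\sim\pi_Y$ is used in all folds. In a linear mixed model, DRAW is the AXE formula with a posterior draw in place of the posterior mean, and it has the same cost. For a given law of $Y$, the errors are

$$
\mathcal E_{\rm draw}=\frac1J\sum_jE(\hat Y_j^{\rm DRAW}-\hat Y_j^{\rm MCV})^2,\qquad
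\mathcal E_{\rm avg}=\frac1J\sum_jE|\hat Y_j^{\rm AVG}-\hat Y_j^{\rm MCV}| .
$$

The first is a squared error and the second an absolute error, so a common bound says more about AVG.

Let $q_j^\psi$ be the predictive density of $Y_j$ given $(Y_{-j},\psi)$, and let $q_j$ be its predictive density given $Y_{-j}$. Define the *leakage* $\Lambda$ by

$$
\lambda_j=\int {\rm KL}(q_j^\psi\,\|\,q_j)\,\pi_{-j}(d\psi),\qquad
\Lambda=\frac1J\sum_jE\lambda_j .
$$

Under $Q$, $E\lambda_j$ is the conditional mutual information $I(\psi;Y_j\mid Y_{-j})$. In that case $\Lambda$ is exactly the expected amount by which the average log score of DRAW exceeds that of MCV.

**Lemma 2.1.** *Under $Q$, both errors are at most $4\Lambda$. If $Y\sim\bigotimes_j\nu_j$ and every $f_j\ge1/b$, both are at most $4b\Lambda$.*

We measure the hyperparameter in two ways. Its *information* is $I=I(\psi;Y)$, computed under $Q$. It has *size at most $H$* if there is a probability measure $\pi_0$ with $\pi_y\le e^H\pi_0$ for every $y$. Size is the maximal leakage of Issa et al. (2020), and $I\le H$.

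*Remark 1.* A hyperparameter with $M$ values has size at most $\log M$. Suppose instead that $\psi\in[0,1]^d$ has prior density at least $1/A$, and that $\log q(y\mid\psi)$ is $L$-Lipschitz in the supremum norm for every $y$, with $L\ge1$. Integration over a cube of side $1/L$ shows that the size is at most $1+\log A+d\log L$. Also, $I\le1+\log M$ if there are $M$ laws such that every law of $Y$ given $\psi$ is within divergence one of some member (Yang and Barron, 1999). Thus $d$ variance parameters typically carry $O(d\log N)$ nats, whether or not they are identifiable.

### 2.2 Behavior under the model

We first take expectations under $Q$, which is the framework of Zhang et al. The bounded likelihood ratio condition is

$$
b^{-1}\le f_j(y\mid\omega)\le b\qquad\text{for all }j,y,\omega. \tag{B}
$$

It holds, for example, for clusters of boundedly many binary responses whose success probabilities stay away from zero and one. It does not restrict the dependence among those probabilities.

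**Theorem 2.2.** *Assume (B), let $Y\sim Q_Y$, and put $x=\min\{1,(1+I)/\sqrt J\}$. Then*

$$
\Lambda\le C_b\,x\sqrt{\log(e/x)},
$$

*where $C_b$ depends only on $b$.*

The proofs for this section are in Appendix A.

*Remark 2.* The proof replaces one cluster by an independent draw from $\nu_j$. Such a replacement loses at least as much information as deleting the cluster. If its position is random, however, the replacement is hard to detect among $J$ noisy clusters, even when $\omega$ is known. Its effect is governed by

$$
S=\sum_{j=1}^J\left\{\frac1{f_j(Y_j\mid\omega)}-1\right\}. \tag{1}
$$

Given $\omega$, this is a sum of independent centered terms. Under (B) it is therefore of order $\sqrt J$ for every prior.

### 2.3 Generalized linear mixed models

Condition (B) can be replaced by control of $\tau=E_Q|S|/J$, which always lies in $[0,2]$.

**Theorem 2.3.** *Let $Y\sim Q_Y$. For an absolute constant $C$, both $\mathcal E_{\rm draw}$ and $\mathcal E_{\rm avg}$ are at most $C\sqrt{(1+I)\tau}$. If $\psi$ has size at most $H$, both are also at most $C\tau\{H+\log(6/\tau)\}$.*

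**Corollary 2.4.** *Let $Y\sim Q_Y$.*

*(a) Suppose each cluster has at most $n$ binary responses, independent given $\omega$, whose logits $\eta_i(\omega)$ satisfy $E\exp(n|\eta_i|)\le A$. Then the $\nu_j$ can be chosen so that $\tau\le\sqrt{A/J}$. For fixed $A$, both errors vanish when $I=o(\sqrt J)$, and both are $O\{(H+\log J)/\sqrt J\}$.*

*(b) Suppose $Y_j$ is generated from $\zeta_j(\omega)+\theta_j\in\mathbb R^k$ by a kernel that does not depend on $\omega$. Given $\omega$, let the $\theta_j$ be independent $N(0,\Omega)$, with $\sigma_0^2I_k\preceq\Omega(\omega)\preceq\sigma_1^2I_k$. If $E\exp(|\zeta_j|^2/A)\le2$ for all $j$, then the $\nu_j$ can be chosen so that*

$$
\tau\le CJ^{-\alpha/(1+2\alpha)},\qquad \alpha=\sigma_0^2/A,
$$

*where $C$ depends only on $k,\sigma_0,\sigma_1,A$. In particular, both errors decay polynomially when $I=J^{o(1)}$.*

*Remark 3.* Part (b) includes binomial and Poisson clusters with a random intercept and cluster-level covariates, with no bound on the cluster sizes. It also includes Gaussian fields with bounded marginal variances and covariance bounded below, since such a field has an independent Gaussian summand. Both parts restrict only the marginal tails of the shared effects. Those effects may come from spike-and-slab priors, mixtures or discrete Markov random fields.

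*Remark 4.* Heavy-tailed hyperpriors can be truncated. In Theorem 2.3, one may compute $I$, $H$ and $\tau$ after conditioning $\Pi$ on an event of probability $1-\epsilon$, at the cost of adding $C\epsilon$. Unbounded responses are also covered. If $E\varphi_j^4\le A$ replaces $|\varphi_j|\le1$, the mean squared errors of DRAW and AVG are at most $C\sqrt A$ times the square root of the bounds in Theorems 2.2 and 2.3.

### 2.4 Behavior under a fixed, possibly misspecified, law

Cross-validation is often used because the model is in doubt. We now let the clusters be independent with arbitrary laws $P_j$, which we use as the reference measures $\nu_j$. The fitted model may still have any dependence structure.

**Theorem 2.5.** *Let $Y\sim P=\bigotimes_jP_j$. Suppose that the model densities with respect to $P_j$ satisfy $f_j\ge1/b$, and that $\psi$ has size at most $H$. With $D={\rm KL}(P\,\|\,Q_Y)$,*

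$$
\Lambda\le3b\,(1+H)\sqrt{\frac{1+D}{J}} .
$$

*Remark 5.* For any set $B$ of parameter values,

$$
D\le-\log\Pi(B)+\sup_{\omega\in B}\sum_j{\rm KL}\{P_j\,\|\,f_j(\cdot\mid\omega)P_j\}
$$

(Barron, 1987). If this gives $1+D\le J\epsilon_J^2$, then the leakage is $O\{(1+H)\epsilon_J\}$. No testing or entropy condition on the latent effects is needed.

### 2.5 Point estimates

An unrestricted model admits no guarantee for the posterior mean. If $\psi=1$ and $\psi=-1$ are equally likely and give the same law of $Y$, then the posterior mean is zero, and the predictions at zero can be arbitrary. The posterior mode does admit a guarantee.

**Theorem 2.6.** *Assume (B), let $Y\sim Q_Y$, and let $\psi$ take $M$ values. If $\hat\psi$ maximizes $\pi_Y$, then*

$$
\frac1J\sum_jE\{m_j(\hat\psi)-\hat Y_j^{\rm MCV}\}^2\le C_b\frac M{\sqrt J}.
$$

Section 4 shows that the change from $\log M$ to $M$ is real.

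## 3. Existing approximations and guarantees

The closest work is Zhang et al. (2020), which builds on the plug-in expansions of Kass and Steffey (1989). Their stated rate is faster than ours and concerns Gaussian linear models. Our lower bounds use non-Gaussian effects, so they do not conflict with it.

Ghosting (Marshall and Spiegelhalter, 2003) averages over the full-data posterior, as AVG does. Integrated importance sampling (Li et al., 2016) reweights that posterior. Vehtari et al. (2016) and Liu and Rue (2022) develop approximations for latent Gaussian models. Vehtari and Bockting (2026) and Bindoff (2026) give recent diagnostics and corrections. Guarantees for jackknife and Newton-step approximations (Giordano et al., 2019; Rahnama Rad and Maleki, 2020) use smoothness and curvature of an objective function. We know of no published bound on the error from freezing that holds uniformly over the law of the latent effects.

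Under the model, $J\Lambda$ is an erasure mutual information (Verdú and Weissman, 2008). Related quantities control generalization for independent samples (Raginsky et al., 2016; Xu and Raginsky, 2017). Two consequences of the chain rule are standard. If the clusters are independent given $\psi$, then $J\Lambda\le I$. Under arbitrary dependence, the leakage *averaged over all training-set sizes* equals $I/J$, as in the area theorem of Ashikhmin et al. (2004). This average does not control the single size $J-1$ that cross-validation uses, as the product-of-signs example shows.

Several ingredients of our proofs are borrowed. The replacement argument is an analogue of the Margulis–Russo formula and of the $\sqrt J$ bound on the total influence of a monotone Boolean function (O'Donnell, 2014). We use the variational bounds of Barber and Agakov (2003) and Nguyen et al. (2010), and the harmonic-mean identity of Gelfand et al. (1992). The lower bounds use random codes in their $\sqrt J$ transition window (Polyanskiy et al., 2010) and the freezing of the random energy model (Derrida, 1981). That optimizing on the full data can bias cross-validation is well known (Cawley and Talbot, 2010). The new point here is the threshold, and its separation from the threshold for sampling.

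## 4. Results for worst-case models

Fix $\gamma\in(0,1)$. A *sign model* has one response $Y_j\in\{-1,1\}$ per cluster, a latent vector $c\in\{-1,1\}^J$, and

$$
\Pr(Y_j=y\mid\omega)=\tfrac12(1+\gamma c_jy).
$$

It is a logistic model with random effects $\pm a$, where $a=\log\{(1+\gamma)/(1-\gamma)\}$. It satisfies (B) with uniform $\nu_j$ and $b=1/(1-\gamma)$. We take $\varphi_j(y)=y$. In our examples, $\psi$ selects a finite list of sign vectors, and $c$ is drawn uniformly from that list.

**Theorem 4.1.** *There are $c_0,J_0,D_0>0$, depending only on $\gamma$, such that (a) and (b) hold for all $J\ge J_0$.*

*(a) Let $I_0\ge1$ and $x=\min(1,I_0/\sqrt J)$. There is a sign model with $I\le I_0$ such that, under the model, each of $\Lambda$, $\mathcal E_{\rm draw}$ and $\mathcal E_{\rm avg}$ is at least $c_0x\sqrt{\log(e/x)}$.*

*(b) Let $M\ge2$ and $D_0\le D\le J$, and let $P$ be the law of $J$ independent fair signs. There is a sign model in which $\psi$ takes at most $M$ values and ${\rm KL}(P\,\|\,Q_Y)\le D$, such that, under $P$, each of the three quantities is at least $c_0\min(1,\log M\sqrt{D/J})$.*

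*(c) For every $\epsilon>0$ there is an $A$ such that, for all large $J$, some sign model with $\psi$ uniform on $\lceil A\sqrt J\rceil$ values has the following properties under the model. First, $J^{-1}\sum_jE(\hat Y_j^{\rm MCV})^2\le\epsilon$. Second, with probability at least $1-\epsilon$, every $|m_j(\hat\psi)|$ is at least $\gamma/2$, and the signs of the $m_j(\hat\psi)$ misclassify at most a fraction $(1-\gamma)/2$ of the responses.*

The proof is in Appendix B.

For a concrete reading of (c), take $\gamma=0.98$ and $\epsilon$ small. No rule that predicts $Y_j$ from $Y_{-j}$ has an average error rate much below 50%. Yet cross-validation at the marginal likelihood maximizer reports an error rate of at most 1%, with high probability. In the same correctly specified model, Theorem 2.2 shows that DRAW and AVG have errors $O\{(\log J)^{3/2}/\sqrt J\}$.

## 5. Discussion

The table summarizes when the error vanishes uniformly over models satisfying (B) with a fixed $b$.

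| Law of the data | What is frozen | Error vanishes if | Failure is possible at |
|---|---|---|---|
| The model | Posterior draw or average | $I=o(\sqrt J)$ | $I\asymp\sqrt J$ |
| The model | Posterior mode | $M=o(\sqrt J)$ | $M\asymp\sqrt J$ |
| Independent clusters, $D_0\le D\le J$ | Posterior draw or average | $\log M=o(\sqrt{J/D})$ | $\log M\asymp\sqrt{J/D}$ |

These results support the principle behind AXE well beyond Gaussian models. They also suggest freezing a posterior draw, or averaging over draws, when the regularity needed for a point estimate is in doubt.

There are three limits to their scope. The conditional predictions $m_j(\psi)$ are taken to be exact, so any error from iteratively weighted least squares or a Laplace approximation must be added. Matching lower bounds are proved for the class (B), and we do not claim that the exponent in Corollary 2.4(b) is optimal. Finally, the extremal priors are artificial. They show what can be guaranteed without structural assumptions, and particular models can do much better.

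## Appendix A. Proofs of the upper bounds

### A.1 Preliminaries and proof of Lemma 2.1

Fix $j$ and $Y_{-j}$, and put $\rho(\psi,y)=q_j^\psi(y)/q_j(y)$. Bayes' rule gives

$$
\pi_Y(d\psi)=\rho(\psi,Y_j)\,\pi_{-j}(d\psi). \tag{2}
$$

Write $\bar m_j=\hat Y_j^{\rm MCV}$, let $V_j$ be the variance of $m_j$ under $\pi_{-j}$, and put

$$
\kappa_j=\iint(\sqrt\rho-1)^2q_j\,d\nu_j\,d\pi_{-j}.
$$

Squared Hellinger distance is at most Kullback–Leibler divergence, so $\kappa_j\le\lambda_j$.

Let $\Delta(\psi)=\int|\rho-1|q_j\,d\nu_j$. Then $|m_j-\bar m_j|\le\Delta$, and Cauchy–Schwarz gives $\int\Delta^2d\pi_{-j}\le4\kappa_j$. If $Y_j$ has density $q_j$, then $\tilde\psi\sim\pi_{-j}$ given $Y_{-j}$. Hence, conditionally on $Y_{-j}$,

$$
E(\hat Y_j^{\rm DRAW}-\bar m_j)^2=V_j\le4\kappa_j,\qquad
E|\hat Y_j^{\rm AVG}-\bar m_j|\le\int|m_j-\bar m_j|\,\Delta\,d\pi_{-j}\le4\kappa_j. \tag{3}
$$

If $f_j\ge1/b$, then $q_j\ge1/b$. Drawing $Y_j$ from $\nu_j$ therefore increases these expectations by a factor of at most $b$. This proves Lemma 2.1. ∎

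Let $Y^{(j)}$ be $Y$ with $Y_j$ replaced by an independent $Y_j'\sim\nu_j$. Weighting $Q$ by $1/f_j(Y_j\mid\omega)$ makes exactly this replacement. So, for bounded $F$,

$$
\sum_jE_Q\{F(\psi,Y)-F(\psi,Y^{(j)})\}=-E_Q\{F(\psi,Y)S\}. \tag{4}
$$

If $f_j\ge1/b$, each term of $S$ lies in an interval of length $b$. Hoeffding's lemma, applied given $\omega$, yields $E_Qe^{uS}\le e^{u^2b^2J/8}$ for all real $u$. Consequently,

$$
E_QS^2\le\frac{b^2J}4,\qquad Q(|S|>u)\le2e^{-2u^2/(b^2J)},\qquad E_Qe^{S^2/(b^2J)}\le\sqrt2 . \tag{5}
$$

Finally, let $\ell(\psi,y)=\log\{q(y\mid\psi)/q(y)\}$. Then $E_Q\ell=I$ and $E_Qe^{-\ell}=1$. Thus $Q(\ell<-u)\le e^{-u}$, and the negative and positive parts of $\ell$ satisfy

$$
E_Q\ell_-\le1,\qquad E_Q\ell_-^2\le2,\qquad E_Q\ell_+\le1+I. \tag{6}
$$

### A.2 Proof of Theorem 2.2

By (2), $\int\rho(\psi,y)\,\pi_{-j}(d\psi)=1$ for every $y$. Since $Y_j'$ is independent of $(\psi,Y)$, Jensen's inequality gives $E\log\rho(\psi,Y_j')\le0$. Moreover, $\ell-\log\rho$ does not depend on the $j$th response. Therefore

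$$
E\lambda_j=E\log\rho(\psi,Y_j)\le E\{\ell(\psi,Y)-\ell(\psi,Y^{(j)})\}. \tag{7}
$$

Under (B), $\ell$ is bounded. Split it as

$$
\ell=\sqrt J\,\xi+(\ell-\sqrt J)_+-\ell_-,\qquad \xi=\min(1,\ell_+/\sqrt J).
$$

By (6), $Q(\ell>\sqrt J)\le E\xi\le x$. We bound the contribution of each piece to the sum of (7) over $j$.

For the first piece, take $u=b\{J\log(e/x)/2\}^{1/2}$. By (4) and (5), its contribution is at most

$$
\sqrt J\,E(\xi|S|)\le\sqrt J\,\{ux+E(|S|-u)_+\}\le2bJx\sqrt{\log(e/x)} .
$$

For the second piece, note that $b^{-2}\le\rho\le b^2$, so replacing one cluster changes $\ell$ by at most $4\log b$. The replacement can decrease $(\ell-\sqrt J)_+$ only if $\ell(\psi,Y)>\sqrt J$. The contribution is thus at most $4Jx\log b$.

By (4)–(6), the third piece contributes $E(\ell_-S)\le b\sqrt J\le bJx$. Adding the three bounds and dividing by $J$ completes the proof. ∎

### A.3 Proof of Theorem 2.3 and Remark 4

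Let $\mu=\pi\otimes Q_Y$, $r=e^\ell$ and $r_j=d\pi_{-j}/d\pi$. Then $r=r_j\rho$ and $r_j=E_\mu(r\mid\psi,Y_{-j})$. With norms in $L^2(\mu)$, we have $E\kappa_j=\|\sqrt r-\sqrt{r_j}\|^2$.

Fix $L\ge1$, and let a bar denote clipping to $[e^{-L},e^L]$. Define

$$
F(\psi,y)=\log\bar r(\psi,y)-\int\bar r(\psi',y)\,\pi(d\psi').
$$

Then $|F|\le L+2$ and $EF(\psi,Y)=\int(r\log\bar r-\bar r)\,d\mu$.

Given $Y^{(j)}$, the density of $\psi$ is $r_j$. The function $s\mapsto r_j\log s-s$ is maximized over $[e^{-L},e^L]$ at $\bar r_j$. Hence

$$
EF(\psi,Y^{(j)})\le\int(r_j\log\bar r_j-\bar r_j)\,d\mu=\int(r\log\bar r_j-\bar r_j)\,d\mu .
$$

Clipping ensures that $(r-\bar r)\log(\bar r/\bar r_j)\ge0$. It follows that

$$
E\{F(\psi,Y)-F(\psi,Y^{(j)})\}\ge\int\Big(\bar r\log\frac{\bar r}{\bar r_j}-\bar r+\bar r_j\Big)d\mu\ge\|\sqrt{\bar r}-\sqrt{\bar r_j}\|^2 .
$$

By (4), the average of the last expression over $j$ is at most $(L+2)\tau$.

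The cost of clipping is

$$
\|\sqrt r-\sqrt{\bar r}\|^2\le e^{-L}+\int(\sqrt r-e^{L/2})_+^2\,d\mu\le e^{-L}+Q(\ell>L).
$$

The integrand is convex in $r$, so Jensen's inequality gives the same bound for $r_j$. Therefore

$$
\frac1J\sum_jE\kappa_j\le9L\tau+6e^{-L}+6Q(\ell>L). \tag{8}
$$

For the first claim, we may assume $\tau\le1$, because $\kappa_j\le2$. Use $Q(\ell>L)\le(1+I)/L$ and take $L=\{(1+I)/\tau\}^{1/2}$.

For the second claim, the inequality $r\,d\pi\le e^Hd\pi_0$ gives

$$
E_Qe^\ell=\int r^2d\mu\le e^H\iint r\,dQ_Y\,d\pi_0=e^H .
$$

Thus $Q(\ell>L)\le e^{H-L}$, and we take $L=H+\log(6/\tau)$. If $\tau=0$, let $L\to\infty$. In each case (3) finishes the proof. ∎

For Remark 4, observe that $E\kappa_j$ is the squared Hellinger distance between two laws of $(\psi,Y)$. The first is the law under the model. The second has the same laws of $Y$ and of $(\psi,Y_{-j})$, but makes $\psi$ and $Y_j$ conditionally independent given $Y_{-j}$. Conditioning the prior moves these two laws by at most $\epsilon$ and $3\epsilon$ in total variation. The Hellinger triangle inequality gives the first assertion.

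For the second assertion, truncate $\varphi_j$ at level $R$. Then (3) gives $EV_j\le8R^2E\kappa_j+2A/R^2$. Average over $j$ and optimize $R$. By Jensen's inequality, the squared error of AVG is at most that of DRAW.

### A.4 Proof of Corollary 2.4

Suppose $1/f_j\le B_j(\omega)$. Given $\omega$, the $j$th term of $S$ has variance at most $B_j$ and absolute mean at most 2. This gives two bounds, the second by separating the terms with $B_j>b$:

$$
\tau\le\frac1J\Big(\sum_jEB_j\Big)^{1/2},\qquad
\tau\le\sqrt{b/J}+\frac2J\sum_j\Pi(B_j>b).
$$

For (a), take $\nu_j$ uniform and $B_j=\exp\sum_i|\eta_i|$, where the sum is over cluster $j$. Hölder's inequality gives $EB_j\le A$.

For (b), let $\nu_j$ be the image of $N(0,\sigma_0^2I_k/2)$ under the response kernel. This Gaussian law is equivalent to $N(\zeta_j,\Omega)$. Since $|u-\zeta_j|^2/2\le|u|^2+|\zeta_j|^2$, its density relative to $N(\zeta_j,\Omega)$ is at most

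$$
B_j=(\sqrt2\,\sigma_1/\sigma_0)^k\exp(|\zeta_j|^2/\sigma_0^2).
$$

Applying a kernel preserves both equivalence and this bound. Markov's inequality gives $\Pi(B_j>b)\le Cb^{-\alpha}$. Take $b=J^{1/(1+2\alpha)}$. ∎

### A.5 Proof of Theorem 2.5

In this proof, $E$ refers to the law under which $Y\sim P$ and $\omega$ is then drawn from the model's posterior. The divergence of this law from $Q$ is $D$. The entropy inequality $EZ\le D+\log E_Qe^Z$ and (5) give

$$
ES^2\le b^2J(1+D). \tag{9}
$$

Define

$$
\ell_0=\log\frac{d\pi_Y}{d\pi_0}(\psi),\qquad h={\rm KL}(\pi_Y\|\pi_0),\qquad h_j={\rm KL}(\pi_{-j}\|\pi_0).
$$

Both $h$ and $h_j$ lie in $[0,H]$, and $E(\ell_0\mid Y)=h$. Since $\ell_0\le H$ and $\pi_Y(\ell_0<-u)\le e^{-u}$, we have $E\ell_0^2\le H^2+2$.

Abbreviate $f_j=f_j(Y_j\mid\omega)$, $v_j=1/q_j(Y_j)$ and $v_j^\psi=1/q_j^\psi(Y_j)$. Bayes' rule gives

$$
E(1/f_j\mid Y,\psi)=v_j^\psi,\qquad E(1/f_j\mid Y)=v_j,\qquad v_j^\psi\,\pi_Y(d\psi)=v_j\,\pi_{-j}(d\psi).
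$$

Let $E_j$ integrate over $Y_j\sim P_j$, and put $\chi_j=E_jv_j-1$. Since $E_j(1/v_j)=1$,

$$
\chi_j=E_j\{(v_j-1)^2/v_j\}\ge0 .
$$

The chain rule for divergence gives $\lambda_j=E_j(h/v_j)-h_j$. We bound the two terms separately.

The identity $1/v=1-(v-1)+(v-1)^2/v$ yields

$$
E(h/v_j)\le E\ell_0-E\{h(1/f_j-1)\}+HE\chi_j. \tag{10}
$$

Next, $\int\ell_0\,d\pi_{-j}=h_j-{\rm KL}(\pi_{-j}\|\pi_Y)\le h_j$, and $h_j$ does not depend on $Y_j$. Hence

$$
E(\ell_0/f_j)=E\Big(v_j\int\ell_0\,d\pi_{-j}\Big)\le E(v_jh_j)\le Eh_j+HE\chi_j. \tag{11}
$$

Combining (10) and (11) with $E\chi_j=E(1/f_j-1)$, we obtain

$$
E\lambda_j\le E\{(2H-h-\ell_0)(1/f_j-1)\}.
$$

Sum over $j$, and use Cauchy–Schwarz and (9):

$$
J\Lambda\le E\{(2H-h-\ell_0)S\}\le\big(2H+\sqrt{H^2+2}\big)\,b\sqrt{J(1+D)} .
$$

The first factor is at most $3(1+H)$. ∎

### A.6 Proof of Theorem 2.6

For each value $s$ of $\psi$, put $u_s(y)=1+M\pi_y(s)$ and $u_{s,j}=1+M\pi_{-j}(s)$. Define

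$$
F(\psi,y)=-\sum_s\left\{\log u_s(y)+\frac{1+M\mathbf 1(\psi=s)}{u_s(y)}\right\}.
$$

Then $|F|\le3M$. The numerator has conditional mean $u_s(Y)$ given $Y$, and conditional mean $u_{s,j}$ given $Y^{(j)}$. Also, $\log u+u_{s,j}/u\ge\log u_{s,j}+1$ for every $u>0$.

Let $R_{s,j}=u_s(Y)/u_{s,j}$, which has mean one and is at most $b^2$. The preceding facts give

$$
E\{F(\psi,Y)-F(\psi,Y^{(j)})\}\ge\sum_sE(R_{s,j}-1-\log R_{s,j})\ge\frac1{2b^4}\sum_sE(R_{s,j}-1)^2 .
$$

By (4) and (5), $\sum_{j,s}E(R_{s,j}-1)^2\le3b^5M\sqrt J$.

Since $\pi_Y(\hat\psi)\ge1/M$, the mode belongs to the set $\mathcal A_j=\{s:\pi_{-j}(s)\ge1/(b^2M)\}$. This set depends only on $Y_{-j}$. For $s\in\mathcal A_j$, (2) gives $|\rho(s,Y_j)-1|\le(1+b^2)|R_{s,j}-1|$. Thus

$$
\{m_j(\hat\psi)-\bar m_j\}^2\le\sum_{s\in\mathcal A_j}\int\{\rho(s,\cdot)-1\}^2q_j\,d\nu_j\le(1+b^2)^2\sum_sE\{(R_{s,j}-1)^2\mid Y_{-j}\}.
$$

Take expectations and average over $j$. ∎

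## Appendix B. Proof of Theorem 4.1

Constants in this appendix may depend on $\gamma$. In a sign model,

$$
\rho(\psi,Y_j)=\frac{1+Y_jm_j(\psi)}{1+Y_j\bar m_j}\ge e^{-a},\qquad
\hat Y_j^{\rm AVG}-\bar m_j=\frac{Y_jV_j}{1+Y_j\bar m_j},\qquad \lambda_j\ge V_j/4 .
$$

So, for any law of $Y$, each of $\Lambda$, $\mathcal E_{\rm draw}$ and $\mathcal E_{\rm avg}$ is at least a constant times $J^{-1}\sum_jEV_j$.

Call a sign vector a *word*. A word that agrees with $k$ of $n$ observed responses has likelihood $w(k)=(1+\gamma)^k(1-\gamma)^{n-k}$. Put $p=(1+\gamma)/2$, and let $g$ and $G$ be the mass function and distribution function of ${\rm Bin}(n,p)$. Both are log-concave sequences.

The word that generated the data has an agreement count $K$ with mass function $g$. For an independent uniform word,

$$
\Pr(K=k)=g(k)/w(k). \tag{12}
$$

Note that $\log w(np)$ is a positive constant times $n$. Deleting one response changes the posterior odds of a word against the rest of its list by a factor of at most $e^a$.

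### B.1 Part (a)

Take $n=J$ and $\sigma^2=Jp(1-p)$. Let $k_0=Jp+z\sigma$ be an integer with $1\le z=O(\sqrt{\log J})$, and put $T=\lceil w(k_0)\rceil$. Let $\psi$ itself be a list of $T$ independent uniform words, and choose $c$ uniformly from the list. Then $Y$ is uniform and $\bar m_j=0$.

*Information.* Given $Y$ and the true word, each other word has expected likelihood one. Jensen's inequality gives

$$
I\le\sum_kg(k)\log\{1+e^{a(k-k_0)}\}.
$$

Let $r=g(k_0+1)/g(k_0)$, so that $1-r\asymp z/\sqrt J$. Log-concavity gives $g(k_0+i)\le g(k_0)r^i$ for all integers $i$. The de Moivre–Laplace estimates are valid for $z=o(J^{1/6})$ (Feller, 1968, Chapter VII). For fixed $k_1$, they give

$$
g(k_0)\asymp J^{-1/2}e^{-z^2/2},\qquad \sum_{k\ge k_0+k_1}g(k)\asymp z^{-1}e^{-z^2/2}.
$$

For large $J$ we have $r\ge e^{-a/2}$, so the sum over negative $i$ is geometric. Hence

$$
I\le Cg(k_0)(1-r)^{-2}\le C_1\sqrt J\,z^{-2}e^{-z^2/2}.
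$$

Choose the smallest admissible $z\ge1$ with $C_1z^{-2}e^{-z^2/2}\le x$. Then $I\le I_0$. Minimality gives $z^{-2}e^{-z^2/2}\asymp x$ and $z\asymp\sqrt{\log(e/x)}$. Since $x\ge J^{-1/2}$, this $z$ is in the permitted range.

*Error.* Fix $k_1$ with $e^{a(k_1-1)}\ge12$. Given $Y$ and the true word, the other words have total likelihood at most $2T\le4w(k_0)$ with probability at least $1/2$. If in addition $K\ge k_0+k_1$, the true word has posterior odds at least 3 given $(Y_{-j},\psi)$. In that case $|m_j(\psi)|\ge\gamma/2$. Therefore

$$
EV_j=Em_j(\psi)^2\ge\frac{\gamma^2}8\sum_{k\ge k_0+k_1}g(k)\asymp zx .\qquad∎
$$

### B.2 Part (b)

Let $J^{-1/2}\le\delta\le\delta_0$, where $\delta_0$ is a small constant, and suppose first that $\delta\log M\le1$. We construct a model with divergence $O(\delta^2J)$ and error of order at least $\delta\log M$.

*Binomial estimates.* Take $n=J-1$ and $k_0=\lfloor n(p-\delta)\rfloor$. For $n(p-3\delta)\le k\le k_0+1$,

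$$
g(k)/G(k)\asymp\delta,\qquad G(k)\ge e^{-C\delta^2J}. \tag{13}
$$

To see this, consider the ratio $g(k-1)/g(k)=k(1-p)/\{(n-k+1)p\}$. At and below such a $k$, it is at most $1-\delta/C$. It is at least $1-C\delta$ from the mode down to $1/\delta\le\delta J$ steps below $k$. These two facts give the first estimate. They also give $g(k)\ge C^{-1}J^{-1/2}e^{-C\delta^2J}$, from which the second follows because $\delta^2J\ge1$.

By (13) and log-concavity,

$$
G(k)/G(k-1)\le e^{C_2a\delta}\qquad\text{for all }k\ge n(p-3\delta). \tag{14}
$$

Choose $\delta_0$ so small that $C_2\delta_0\le1/2$ and $w(k_0)\ge1$.

*Construction.* Put $T=\lceil w(k_0)/G(k_0)\rceil$, and generate $M$ lists of $T$ independent uniform words. The lists are known parts of the model, and $\psi$ is a uniform list index. We average over the lists and over $Y\sim P$, and fix the lists at the end.

Fix $j$, and count agreements with $Y_{-j}$. The relative weights $W=e^{a(K-k_0)}$ of the $MT$ words are independent and identically distributed. By (12), for some $\beta\in[1,2]$,

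$$
T\,E\{W\mathbf 1(K=k)\}=\beta\,g(k)/G(k_0). \tag{15}
$$

*Error.* Let $W_{st}$ be the weight of word $t$ in list $s$, let $Z_s=\sum_tW_{st}$, and let $Z=\sum_sZ_s$. The $j$th coordinates of the words are fair signs, independent of each other and of the weights. Hence

$$
EV_j=\gamma^2E\sum_{s,t}W_{st}^2\Big(\frac1{Z_sZ}-\frac1{Z^2}\Big)
=\gamma^2MT\,E\frac{W^2Z'}{(W+R)(W+R+Z')^2}. \tag{16}
$$

Here $W$ is one weight, $R$ is the remaining weight of its list, and $Z'$ is the weight of the other lists. These three variables are independent.

For $u\ge1$, write $\min(1,u/W)=\int_u^\infty\mathbf 1(W\le v)\,uv^{-2}dv$. Then (14) and (15) give

$$
T\,E\min(W,u)\le2\int_u^\infty v^{C_2\delta}\,uv^{-2}\,dv\le4u^{C_2\delta}.
$$

By Markov's inequality and $\delta\log M\le1$,

$$
\Pr(R>u)\le4u^{-1/2},\qquad \Pr(Z'>uM)\le4e^{C_2}u^{-1/2}.
$$

The part of $Z'$ made of weights at most one has mean $\beta(M-1)\ge1$, and its variance is at most its mean. The Paley–Zygmund inequality gives $\Pr(Z'\ge M/4)\ge1/8$. For a large constant $u$, the event

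$$
\{R\le u,\ M/4\le Z'\le uM\}
$$

therefore has probability at least $1/16$. On this event, if $1\le W\le M$, the last fraction in (16) is at least $W/(CM)$. Using (15) and (13),

$$
EV_j\ge\frac1C\sum_{0\le i\le a^{-1}\log M}\frac{g(k_0+i)}{G(k_0)}\ge\frac{\delta\log M}{C'}. \tag{17}
$$

The last step uses that $g(k_0+i)\ge g(k_0)$ for $0\le i\le n\delta$, and that $\log M\le1/\delta\le\delta J$.

*Divergence.* Let $i=\lceil6a^{-1}\log J\rceil$ and $k_1=k_0-i$. For large $J$, $k_1$ lies in the range of (13). Let $U$ be the average of $w(K)\mathbf 1(K\le k_1)$ over all $MT$ words. Then

$$
q(Y)\ge(1-\gamma)U,\qquad EU=G(k_1),\qquad {\rm Var}\,U\le e^{-ai}G(k_0)G(k_1).
$$

Chebyshev's inequality and (14) give $\Pr\{U<G(k_1)/2\}\le4e^{-ai/2}\le4J^{-3}$. Outside a set of lists of probability at most $4J^{-2}$, this event has probability at most $1/J$ given the lists. We always have $q(Y)\ge(1-\gamma)^J$. For the non-exceptional lists, (13) therefore yields

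$$
{\rm KL}(P\,\|\,Q_Y)\le C+\log\{2/G(k_1)\}\le C_3\delta^2J .
$$

Since $V_j\le1$ and $\delta\log M\ge J^{-1/2}\log2$, the exceptional lists contribute negligibly to (17). So some fixed choice of lists satisfies both the divergence bound and $J^{-1}\sum_jE_PV_j\ge\delta\log M/(2C')$.

Finally, set $D_0=C_3$ and $\delta=\min\{\delta_0,(D/C_3J)^{1/2}\}$. If $\delta\log M>1$, use only $M'=\lfloor e^{1/\delta}\rfloor$ lists, for which $1/2\le\delta\log M'\le1$. ∎

### B.3 Part (c)

Take $n=J$ and $\sigma^2=Jp(1-p)$. Fix a small $\epsilon'>0$. Choose $z>0$ so that $k_0=\lceil Jp+z\sigma\rceil$ satisfies $G(k_0)\ge1-\epsilon'$ for all large $J$. Generate $M=\lceil A\sqrt J\rceil$ known lists of $T=\lceil w(k_0)\rceil$ independent uniform words, and draw the data from the resulting model. We again average over the lists.

Let $W=e^{a(K-k_0)}$. The weights of the words other than the true word are independent. By (12), they satisfy $T\,E\{W\mathbf 1(K=k)\}=\beta g(k)$ with $\beta\in[1,2]$. We have $g\le C/\sqrt J$ everywhere. For each fixed $i$ and all large $J$, we also have $g(k_0+i)\ge c_z/\sqrt J$, where $c_z>0$ does not depend on $i$. Consider four events.

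1. The true word has $W\le1$. This has probability at least $1-\epsilon'$.
2. No list has two false words with $W>1$. Since $T\Pr(W>1)\le C/\sqrt J$, this fails with probability $O(M/J)$.
3. In every list, the false words with $W\le1$ have total weight at most $2+A^{2/3}$. Each such total has mean at most 2 and variance at most $C/\sqrt J$. By Chebyshev's inequality and a union bound, this fails with probability at most $CA^{-1/3}$.
4. Some false word has $W\ge A^{5/6}$. Counting only the smallest lattice value above $A^{5/6}$, the expected number of such words is at least $c_z'A^{1/6}$. This event therefore fails with probability at most $\exp(-c_z'A^{1/6})$.

For large $A$, and then large $J$, all four events hold with probability at least $1-2\epsilon'$. On their intersection, each list has weight at most $3+A^{2/3}$ outside its heaviest word. The modal list has total weight at least $A^{5/6}$. For large $A$, its heaviest word $c^*$ thus has $W>1$ and odds at least $3e^a$ within that list.

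After any one response is deleted, these odds remain at least 3. Hence $c_j^*m_j(\hat\psi)\ge\gamma/2$ for every $j$. Since $W>1$, the word $c^*$ agrees with $Y$ in more than $k_0\ge Jp$ positions. This is the second property in (c).

For the first property, let $\alpha_j$ be the posterior probability of the true entry among all $MT$ entries, given $Y_{-j}$. The $j$th coordinates of the words are independent fair signs, so

$$
E\bar m_j^2=E(\bar m_jY_j)=\gamma^2E\alpha_j .
$$

On event 1, $\alpha_j\le e^a/\{Mq(Y)\}$. Since $q$ is a density with respect to a probability measure, $Q\{q(Y)\le\epsilon'\}\le\epsilon'$. Thus $E\alpha_j\le2\epsilon'+e^a/(M\epsilon')\le3\epsilon'$ for large $J$.

Averaged over the lists, the sum of $J^{-1}\sum_jE\bar m_j^2$ and the failure probability of the second property is at most $5\epsilon'$. Some fixed choice of lists does at least as well. Take $\epsilon'=\epsilon/5$. ∎
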